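# Safety without a disturbance model: sharp logarithmic guarantees for symmetrically constrained linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe controllers are normally designed for a given disturbance set or distribution. We determine the cost of having no such model. Consider a known discrete-time linear system with measured state, horizon $T$, and $N$ origin-symmetric slab or ellipsoidal constraints on states and inputs. We construct one controller that solves a convex program of polynomial size at each step and has no prior information on the disturbances. For all initial and disturbance sets containing the origin, the dilation of the constraints it needs is within a factor $O(\log N\log T)$ of the best attainable by any causal controller that knows these sets. For independent symmetric disturbances of any law, the same controller needs only a factor $O(\log N)$, while a risk $\alpha$ grows to at most $10\alpha+1/N$. Both orders are optimal, even for time-invariant systems; the second lower bound uses noise that is not identically distributed. An infinite-horizon variant attains a dilation $O(\log^2(q/\beta))$ whenever a compact safe set with $q$ such constraints admits a robustly $(1-\beta)$-contractive set.

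## 1 Introduction

A safety guarantee depends on the disturbance model used to derive it. The dynamics of a vehicle or a power converter may be known accurately, while the directions, sizes and tails of the gusts or load changes acting on it are not. A model that is too small voids the guarantee. One that is too large may make the design infeasible although safe operation is possible.

Fochesato, Wang, Papachristodoulou and Goulart [1] co-design a quadratic barrier function and a linear feedback for the system $x_{t+1}=Ax_t+Bu_t+Dw_t$. They give one semidefinite program for bounded disturbances and another for stochastic ones. They then modify both to tolerate an error of known size in the support or the covariance. Two questions remain: (i) how much safety is lost if *nothing* is known about the disturbances, not even which of the two regimes applies, and (ii) can a convex design attain the smallest possible loss?

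We answer both for symmetric constraints, up to absolute constants. The loss is measured against all causal controllers that know the true model, including nonlinear controllers with memory.

### 1.1 Related works

For a known disturbance set, the optimal safe controller is characterized by controlled invariant sets [2,3], which can be approximated by set iterations [4]. For a known distribution, dynamic programming on a grid gives guarantees at a cost exponential in the dimension [5]. Affine disturbance feedback is tractable [6], but nonlinear controllers can outperform linear ones [7], and affine policies can lose polynomial factors [8]. Piecewise affine policies with approximation bounds are developed in [9]. All these designs take the disturbance model as an input.

Online control dispenses with a distribution. Its regret bounds compare accumulated cost with that of linear policies [10], and the constrained version in [11] uses a known disturbance bound. Competitive control [12] treats quadratic costs, with a ratio that depends on the plant. We know of no earlier controller for hard constraints that is within a polylogarithmic factor of optimal for every disturbance set.

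The closest methods come from online load balancing. There, greedy minimization of an exponential or $\ell_p$ potential has a logarithmic competitive ratio [13,14], and a binary-tree example shows that this is optimal [15]. Those arguments rely on nonnegative loads. In control the responses are signed, and the best controller may depend on cancellations between them.

We borrow several further ideas. Dyadic decomposition and the Hilbert matrix are the classical tools for triangular truncation [16]. Comparison with randomly signed sequences is familiar in online learning [17]. Our margin update is modelled on plasticity with isotropic hardening [18], and the examples use bounded representations of Kashin type [19].

### 1.2 Contributions and outline

Section 2 defines the two safety notions and the benchmark. Section 3 presents the controller, with a worst-case guarantee, an infinite-horizon version under a contraction assumption, and probabilistic guarantees for symmetric or zero-mean noise. The bounds do not involve the state dimension or the conditioning of the system. Section 4 shows that the finite-horizon dilation factors have optimal order. Section 5 shows that nonlinear feedback and symmetry of the constraints are both needed, and Section 6 concludes.

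### 1.3 Notation and basic preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $\ell_p$ norm. Random signs are independent and uniform on $\{-1,1\}$. Two classical facts are used in the examples.

**Lemma 1.1 (Hilbert's inequality, [20]).** The square matrix with entries $1/(t-l)$ for $t\ne l$ and zero diagonal has operator norm less than $3.15$.

**Lemma 1.2 (Bounded representation).** Let $\tau\ge2$ be a power of two. There are a set $\Omega$ of $\tau^4$ equally weighted points and orthonormal functions $\chi_1,\dots,\chi_\tau:\Omega\to\{-1,1\}$ with the following property. Put $\hat f_l=\mathbb E_\omega[f\chi_l]$. For each $c\in\mathbb R^\tau$, some $f:\Omega\to\mathbb R$ satisfies $\hat f=c$ and $\max|f|\le\sqrt3\,|c|$.

## 2 Problem setup

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t,w_t\in\mathbb R^n. \tag{1}$$
The matrices $A,B$ are known and the state is measured. Any disturbance matrix is absorbed into $w_t$, so it is also unknown.

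The *innovations* $d_0=x_0$ and $d_t=w_{t-1}$ are available at time $t$. A *controller* $\pi$ is a sequence of Borel maps $u_t=\pi_t(d_0,\dots,d_t)$. Write $z_t=(x_t,u_t)$ for $t=0,\dots,T-1$.

### 2.1 Safety description

**Assumption 2.1 (Symmetric constraints).** The constraints are $|C_jz_{t(j)}|\le1$ for $j=1,\dots,N$, with given times $t(j)$ and matrices $C_j$ having any number of rows.

A fixed safe set $\mathcal S=\{z:|C_iz|\le1,\ i=1,\dots,q\}$ gives $N=qT$. This includes symmetric polytopes, ellipsoids and input bounds. The *output* of a trajectory and its *peak* are
$$Y=(C_jz_{t(j)})_{j\le N},\qquad \operatorname{pk}(\pi;d)=\max_j|Y_j|.$$
The peak is the smallest dilation of the constraints that the trajectory satisfies.

**Definition 2.2 (Worst-case safety).** For an initial set $\mathcal I$ and a disturbance set $\mathcal W$, let
$$\gamma(\pi;\mathcal I,\mathcal W)=\sup_{x_0\in\mathcal I,\ w_t\in\mathcal W}\operatorname{pk}(\pi;d),\qquad \gamma^\star(\mathcal I,\mathcal W)=\inf_\pi\gamma(\pi;\mathcal I,\mathcal W).$$
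The controller is safe if $\gamma(\pi;\mathcal I,\mathcal W)\le1$.

**Definition 2.3 (Safety in probability).** For a deterministic $x_0$ and random disturbances, $\pi$ is $(1-\alpha)$-safe if $\Pr(\operatorname{pk}(\pi;d)>1)\le\alpha$.

### 2.2 Problem formulation

**Problem.** From the system and the constraints alone, design one controller whose peak is within the smallest possible factor of the optimum, for all disturbance sets and distributions at once.

We work in output space. Let $\mathcal A_t(x)$ be the set of outputs of trajectories that vanish before time $t$, have $x_t=x$, and then evolve without disturbance under arbitrary inputs. Thus
$$\mathcal A_t(d_t)=a_t+L_t,$$
where $a_t$ is the zero-input response to $d_t$ and $L_t$ is the subspace generated by $u_t,\dots,u_{T-1}$. These subspaces satisfy $L_0\supseteq L_1\supseteq\cdots$.

By superposition, the output of every controller has the form
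$$Y=\sum_t(a_t+l_t),\qquad l_t\in L_t\ \text{ a function of } d_0,\dots,d_t. \tag{2}$$
Conversely, any causal choice of $y_t\in\mathcal A_t(d_t)$ defines a controller with output $\sum_ty_t$: it applies the sum of the input plans chosen so far.

## 3 Design of a universal safe controller

Fix $p\ge\max\{4,\ln N\}$ and put $K=\lceil\log_2T\rceil$. For each constraint $j$, the controller stores a vector $r_j$ and a scalar $m_j$, both initially zero. At time $t$ it observes $d_t$ and solves the convex program
$$
\begin{aligned}
\min_{y,r,m}\quad&\sum_{j=1}^N\big(m_j^2+p|r_j|^2\big)^{p/2}\\
\text{s.t.}\quad&y\in\mathcal A_t(d_t),\\
&|r_j-r_j^t-y_j|\le m_j-m_j^t,\qquad j=1,\dots,N.
\end{aligned}\tag{3}
$$
The optimal $(r,m)$ exists and is unique, and it is stored as $(r^{t+1},m^{t+1})$. Among the optimal input plans the controller takes the one of least norm, whose output we call $y_t$. This defines the controller $\pi_p$. Program (3) has size polynomial in $T$ and the dimensions of the data. We assume that it is solved exactly.

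The planned value of output $j$ always lies within distance $m_j$ of $r_j$. Hence $m_j$ is a margin that is reserved online and never released. Small fluctuations are absorbed by $r_j$, where they can cancel. All proofs are in the Appendix.

### 3.1 Worst-case safety

For a fixed sequence $d$, define
$$H(d)=\inf_\pi\ \max_{\varepsilon\in\{-1,1\}^T}\operatorname{pk}\big(\pi;(\varepsilon_td_t)_t\big).$$
This is the best peak available to a controller that is told every innovation in advance, except for its sign.

**Theorem 3.1.** Under Assumption 2.1, every innovation sequence satisfies
$$\operatorname{pk}(\pi_p;d)\le8p(K+2)\,H(d).$$
Consequently, for all sets $\mathcal I$ and $\mathcal W$ containing the origin,
$$\gamma(\pi_p;\mathcal I,\mathcal W)\le16p(K+2)\,\gamma^\star(\mathcal I,\mathcal W).$$

The sets need not be convex. By scaling, the theorem can also be read with the constraints fixed: $\pi_p$ is safe for $(\mathcal I,\mathcal W)$ whenever some controller is safe for these sets enlarged by $16p(K+2)$.

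For an infinite horizon, let $\mathcal S$ be compact and fix $\beta\in(0,1/2]$. Following [3], call a convex neighbourhood $\mathcal B$ of the origin *$(1-\beta)$-contractive for $\mathcal W$* if every $x\in\mathcal B$ admits an input $u$ with
$$(x,u)\in\mathcal S,\qquad Ax+Bu+\mathcal W\subseteq(1-\beta)\mathcal B.$$

**Theorem 3.2.** Let $\mathcal S$ be compact and given by $q$ symmetric constraints. There is a controller depending only on $(A,B,\mathcal S,\beta)$ with the following property. Suppose that $\mathcal I$ and $\mathcal W$ contain the origin, and that some $\mathcal B\supseteq\mathcal I$ is $(1-\beta)$-contractive for $\mathcal W$. Then, for an absolute constant $c$, all trajectories with $x_0\in\mathcal I$ and $w_t\in\mathcal W$ satisfy
$$z_t\in c\log^2(q/\beta)\,\mathcal S\qquad\text{for all }t\ge0.$$
The controller consists of a linear gain and $O(\log(q/\beta))$ simultaneous copies of (3), each with horizon $O(\beta^{-1}\log(q/\beta))$.

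The set $\mathcal B$ may be arbitrarily complicated, and it is never computed.

### 3.2 Safety in probability

Under random disturbances, the controller $\pi_p$ does better by a factor $\log T$.

**Theorem 3.3.** Let Assumption 2.1 hold, let $x_0$ be deterministic, and let $\pi$ be any controller.

(a) Suppose that the joint law of the disturbances is unchanged when any single $w_t$ is replaced by $-w_t$. Then, for every $\theta>0$,
$$\Pr\big(\operatorname{pk}(\pi_p;d)>68p\,\theta\big)\le10\Pr\big(\operatorname{pk}(\pi;d)>\theta\big)+Ne^{-p}.$$

(b) Suppose that the $w_t$ are independent with zero mean. Then
$$\big(\mathbb E\operatorname{pk}(\pi_p;d)^p\big)^{1/p}\le34p\,\big(\mathbb E\operatorname{pk}(\pi;d)^p\big)^{1/p}.$$

Part (a) covers all independent symmetric disturbances and their mixtures, with no moment assumption. The choice $p=\max\{4,2\ln N\}$ gives both finite-horizon bounds in the abstract. Part (b) covers the zero-mean sub-Gaussian model of [1].

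**Remark 3.4 (Distributional ambiguity).** The comparison controller $\pi$ may depend on the true law, while $\pi_p$ does not. The guarantees therefore hold over every ambiguity set of such laws, with no dependence on its radius.

## 4 Optimality of the factors

The next result applies to all controllers, whatever their computational cost.

**Theorem 4.1.**

(a) Let $k,\tau\ge2$ be powers of two. There is a system (1) with a symmetric polyhedral safe set, $q\le32^k\tau^4$ and $T=k\tau+2$, such that for every controller $\pi$ some zonotope $\mathcal W$ centred at the origin satisfies
$$\gamma^\star(\{0\},\mathcal W)\le1,\qquad\gamma(\pi;\{0\},\mathcal W)\ge\frac{k\log_2\tau}{72}.$$

(b) Let $k\ge1$. There is a system (1) with a symmetric polyhedral safe set, $q=3\cdot8^k$, $T=k+2$ and $x_0=0$, with the following property. For every controller $\pi$ there are independent symmetric disturbances under which some controller is surely safe, while
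$$\Pr\big(\operatorname{pk}(\pi;d)\ge k/2\big)\ge0.95.$$

For $k\le\tau\le2^k$, part (a) has $\log N=O(k)$ and $\log T=O(\log\tau)$. The order $\log N\log T$ in Theorem 3.1 is therefore optimal. Part (b) shows the same for the order $\log N$ in Theorem 3.3. Its disturbances are not identically distributed.

## 5 Examples

**Example 1 (Affine feedback loses a polynomial factor).** In the notation of Lemma 1.2, take $x^a,x^b\in\mathbb R^\tau$, $u\in\mathbb R^\Omega$ and
$$x^a_{t+1}=w_t,\qquad x^b_{t+1}=x^a_t-\hat u_t.$$
Let $x_0=0$, $T=3$ and $|w_t|\le1$. Impose $|u(\omega)|\le\sqrt3$ for each $\omega$, and $|x^b|\le\tau^{-1/2}$. Lemma 1.2 gives a safe controller, so $\pi_p$ has peak $O(\log\tau)$.

Suppose that an affine controller has worst-case peak $\theta$, and let $F$ be its gain from $w_0$ to $u_1$. The rows of $F$ have norm at most $\sqrt3\theta$, so the map $w\mapsto\widehat{Fw}$ has trace at most $\sqrt{3\tau}\,\theta$. This map is within $\theta\tau^{-1/2}$ of the identity in operator norm, so its trace is at least $\tau-\theta\sqrt\tau$. Hence $\theta\ge\sqrt\tau/3$, even when the disturbance set is known.

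**Example 2 (One-sided constraints).** Let $x_{t+1}=u_t+w_t$ in $\mathbb R^n$ with $x_0=0$. Impose that every coordinate of the state is at least $-1/n$ and that the coordinates of the input sum to at most $1$. For $\mathcal W=[-e_i,0]$, the constant input $e_i$ is safe.

A controller that meets the constraints dilated by $\theta$ for every $i$ needs all coordinates of $u_0$ to be at least $1-\theta/n$. Their sum is at most $\theta$, so $\theta\ge n/2$. Thus symmetry cannot be dropped from Assumption 2.1.

## 6 Conclusions

For linear systems with symmetric constraints, the largest possible price of having no disturbance model has order $\log N\log T$ in the worst case, and $\log N$ under independent symmetric noise. One convex controller attains both orders, with a constant-factor increase in risk plus $1/N$ in the second case. Its guarantees are relative to the informed optimum; it does not produce an invariant set in the state space of the plant. We have not determined the optimal factor for identically distributed noise, or the optimal dependence on $\beta$ over an infinite horizon.

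## Appendix A: Proofs of Section 3

### A.1 Three lemmas

Let $\rho=(m^2+p|r|^2)^{1/2}$, $\psi(r,m)=\rho^p/p$ and $\Psi=\sum_j\psi(r_j,m_j)$. Write $X^t=(r^t,m^t)$. The partial gradients of $\psi$ at $(r_j^t,m_j^t)$ are
$$\eta_j^t=p\rho^{p-2}r_j^t,\qquad\kappa_j^t=\rho^{p-2}m_j^t.$$
The margins are nondecreasing in $t$. Denote their final values by $M_j=m_j^T$.

**Lemma A.1.**

(i) $\eta^0=0$ and $\eta^{t+1}\in L_t^\perp$.

(ii) $p|r_j^t|\le m_j^t$ and $|\eta_j^t|\le\kappa_j^t\le\sqrt e\,(m_j^t)^{p-1}$.

(iii) For $s\le t+1$, $\langle\nabla\Psi(X^s),X^{t+1}-X^t\rangle\ge\langle\eta^s,a_t\rangle$, with equality when $s=t+1$.

(iv) $\operatorname{pk}(\pi_p;d)\le\frac54\max_jM_j$.

*Proof.* Adding the same element of $L_t$ to $y$ and $r$ preserves feasibility in (3). This gives (i).

Adding $(h,|h|)$ to $(r_j,m_j)$ also preserves feasibility, so $|\eta_j^t|\le\kappa_j^t$. Equivalently, $p|r_j^t|\le m_j^t$. Then $\rho^2\le(1+1/p)(m_j^t)^2$, which completes (ii).

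For $s\le t+1$ we have $\eta^s\in L_t^\perp$, so $\langle\eta^s,y_t\rangle=\langle\eta^s,a_t\rangle$. The left side of (iii) minus its right side is therefore
$$\sum_j\Big[\langle\eta_j^s,\ r_j^{t+1}-r_j^t-y_{t,j}\rangle+\kappa_j^s\,(m_j^{t+1}-m_j^t)\Big].$$
Each term is nonnegative by (ii) and feasibility. Multiplying the pair $(r_j-r_j^t-y_j,\ m_j-m_j^t)$ by a positive scalar preserves feasibility. Optimality with respect to that scalar makes each term zero when $s=t+1$.

Finally, summing the constraints of (3) over time gives $|Y_j-r_j^T|\le M_j$. Hence $|Y_j|\le(1+1/p)M_j$, which proves (iv). ∎

**Lemma A.2.** If $0\le m\le M$, $p|r|\le M$ and $p|h|\le0.4M$, then
$$\psi(r+h,m)\le\psi(r,m)+\langle\nabla_r\psi(r,m),h\rangle+\tfrac92\,pM^{p-2}|h|^2.$$

*Proof.* At any point $r'$ of the segment from $r$ to $r+h$, we have $p|r'|\le1.4M$ and $\rho^2\le M^2(1+1.96/p)$. Since $p\ge4$, the Hessian in $r$ has norm at most
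$$p\rho^{p-2}+p^2(p-2)\rho^{p-4}|r'|^2\le2.96\,e^{0.98}\,pM^{p-2}\le9pM^{p-2}.\qquad∎$$

**Lemma A.3.** For any vectors $\xi_s\in L_s^\perp$, $s=0,\dots,T-1$,
$$\sum_t\max_{s\le t}|\langle a_t,\xi_s\rangle|\le H(d)\sum_j\Big(\sum_s|\xi_{s,j}|^2\Big)^{1/2}.$$

*Proof.* Take random signs $\sigma_s$ and form the martingale $\zeta_t=\sum_{s\le t}\sigma_s\xi_s$. It satisfies $\zeta_t\in L_t^\perp$. Let $\varepsilon_t$ be the sign of $\langle a_t,\zeta_t\rangle$, taken as $1$ at zero.

Apply any controller to $(\varepsilon_td_t)_t$. By (2), its output is $Y=\sum_t(\varepsilon_ta_t+l_t)$, and the $t$-th term depends only on $\sigma_0,\dots,\sigma_t$. Hence
$$\mathbb E\langle Y,\zeta_{T-1}\rangle=\sum_t\mathbb E\langle\varepsilon_ta_t+l_t,\zeta_t\rangle=\sum_t\mathbb E|\langle a_t,\zeta_t\rangle|\ge\sum_t\max_{s\le t}|\langle a_t,\xi_s\rangle|.$$
The last step is Jensen's inequality, conditioning on a single sign. The left side is at most the controller's largest peak times $\sum_j\mathbb E|\zeta_{T-1,j}|$. Bound each first moment by the root mean square, and take the infimum over controllers. ∎

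### A.2 Proof of Theorem 3.1

Discard the indices with $M_j=0$, for which $r_j^t$, $m_j^t$ and $\eta_j^t$ all vanish. Put
$$\Lambda_j=9pM_j^{p-2},\qquad\Gamma=H(d)\Big(2\sum_j\Lambda_j\Big)^{1/2}.$$

*Step 1: one time interval.* Fix $s<s'$ and an index $j$. Let $\Delta_j=\eta_j^{s'}-\eta_j^s$ and $h=-\Delta_j/\Lambda_j$. By Lemma A.1(ii), $p|h|\le2\sqrt e\,M_j/9\le0.4M_j$.

The convex function $f=\psi-\langle\nabla\psi(X_j^s),\cdot\rangle$ is minimized at $X_j^s$. Lemma A.2 then gives
$$f(X_j^{s'})-f(X_j^s)\ge f(X_j^{s'})-f\big(X_j^{s'}+(h,0)\big)\ge\frac{|\Delta_j|^2}{2\Lambda_j}.$$
Summing over $j$ and using Lemma A.1(iii), we obtain
$$\Psi(X^{s'})-\Psi(X^s)-\sum_{s\le t<s'}\langle\eta^s,a_t\rangle\ge\sum_j\frac{|\eta_j^{s'}-\eta_j^s|^2}{2\Lambda_j}. \tag{4}$$

*Step 2: one time scale.* For $0\le k\le K$, let $[t]_k=2^k\lfloor t/2^k\rfloor$ and
$$R_k=\Psi(X^T)-\sum_{t=0}^{T-1}\langle\eta^{[t]_k},a_t\rangle.$$
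Partition $\{0,\dots,T-1\}$ into consecutive blocks $[s,s')$ of length $2^k$, the last possibly shorter. For each block put $\xi^{(k)}_{s'-1}=\eta^{s'}-\eta^s\in L_{s'-1}^\perp$. Set all other $\xi^{(k)}_t$ to zero.

Summing (4) over the blocks gives
$$R_k\ge\sum_j\sum_s\frac{|\xi^{(k)}_{s,j}|^2}{2\Lambda_j}\ge0.$$
By Lemma A.3 and Cauchy–Schwarz in $j$,
$$\sum_t\max_{s\le t}|\langle a_t,\xi_s^{(k)}\rangle|\le\Gamma\sqrt{R_k}. \tag{5}$$

*Step 3: passing between scales.* Convexity and the equality case of Lemma A.1(iii) give $\Psi(X^{t+1})-\Psi(X^t)\le\langle\eta^{t+1},a_t\rangle$. With (5),
$$R_0\le\sum_t\langle\eta^{t+1}-\eta^t,a_t\rangle\le\Gamma\sqrt{R_0},$$
so $\sqrt{R_0}\le\Gamma$. Next,
$$R_{k+1}-R_k=\sum_t\langle\eta^{[t]_k}-\eta^{[t]_{k+1}},a_t\rangle.$$
Each difference of gradients here is either zero or equal to $\xi_s^{(k)}$ with $s=[t]_k-1<t$. By (5), $R_{k+1}\le R_k+\Gamma\sqrt{R_k}$, and hence $\sqrt{R_{k+1}}\le\sqrt{R_k}+\Gamma/2$.

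Since $R_K=\Psi(X^T)$, it follows that $\Psi(X^T)\le(1+K/2)^2\Gamma^2$.

*Step 4: bounding the margins.* By Hölder's inequality,
$$\|M\|_p^p\le p\Psi(X^T)\le18p^2(1+K/2)^2H(d)^2\,N^{2/p}\|M\|_p^{p-2}.$$
Since $N^{1/p}\le e$, we get $\|M\|_p\le5.8\,p(K+2)H(d)$. Lemma A.1(iv) proves the first claim.

For the second claim, let $d_0\in\mathcal I$ and $d_t\in\mathcal W$ for $t\ge1$. Write
$$\varepsilon_td_t=\mathbf 1_{\{\varepsilon_t=1\}}d_t-\mathbf 1_{\{\varepsilon_t=-1\}}d_t. \tag{6}$$
Both sequences on the right are admissible, because the sets contain the origin. Running any controller on each sequence and subtracting the inputs shows that $H(d)\le2\gamma^\star(\mathcal I,\mathcal W)$. ∎

### A.3 Proof of Theorem 3.2

Put
$$\lambda=1-\beta/2,\qquad\ell=\lfloor1/\beta\rfloor,\qquad t_*=\ell+\lceil\beta^{-1}\ln(2q/\beta)\rceil.$$
Then $1-\beta\le\lambda^2\le e^{-\beta}$ and $1/2\le\lambda^\ell\le e^{-1/4}$.

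Let $x^\top Px$ be the minimum of $\sum_{t\ge0}\lambda^{-2t}\sum_i|C_iz_t|^2$ over undisturbed trajectories from $x$. It is finite whenever a contractive set exists; otherwise there is nothing to prove. Since $\mathcal S$ is compact, this is a linear-quadratic problem with positive definite stage cost. Its optimal linear gain ensures
$$|C_iz_t|\le\lambda^t|P^{1/2}x|. \tag{7}$$

Start a new copy of (3) every $\ell$ steps. Feed it the next $\ell$ innovations, followed by zeros. In its local time, the copy has horizon $T=t_*+1$ and the constraints
$$\lambda^{-t}|C_iz_t|\le1\quad(t<t_*),\qquad\lambda^{-t_*}|P^{1/2}x_{t_*}|\le1.$$
Thus $N=qt_*+1$, and we take $p=\max\{4,\ln N\}$. From local time $t_*$ onward, the copy uses the linear gain. The applied input is the sum over all copies. Finished copies share one gain and can be merged.

We bound $H$ for one copy. Use the inputs supplied by $\mathcal B$ while disturbances arrive, and scaled versions of them afterwards. This gives $z_t\in\mathcal S$ for $t\le\ell$ and $z_t\in(1-\beta)^{t-\ell}\mathcal S$ for $t\ge\ell$. Hence $\lambda^{-t}|C_iz_t|\le2\lambda^{\max\{t-\ell,0\}}$, and
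$$\lambda^{-2t_*}x_{t_*}^\top Px_{t_*}\le4q\sum_{t\ge t_*}\lambda^{2(t-\ell)}\le\frac{8q}{\beta}e^{-\beta(t_*-\ell)}\le4.$$

Now subtract two such trajectories as in (6). For the first copy they start in $\mathcal I$. For later copies they both start from the origin at local time $-1$ with the same input, which cancels in the difference. In either case $H\le4$.

By Theorem 3.1 and (7), each copy satisfies $|C_iz_t|\le32p(K+2)\lambda^t$ at all local times. Summing over copies multiplies the constant by at most $(1-\lambda^\ell)^{-1}<5$. Both $p$ and $K$ are $O(\log(q/\beta))$. ∎

### A.4 Proof of Theorem 3.3

**Lemma A.4.** Suppose that the pairs $(d_t,y_t^\circ)$ are independent, that $y_t^\circ\in\mathcal A_t(d_t)$, and that $\mathbb Ey_t^\circ=0$ for $t\ge1$. Suppose also that, for every $j$,
$$\sum_t\mathbb E|y^\circ_{t,j}|^2\le v^2,\qquad\sum_t\mathbb E|y^\circ_{t,j}|^p\le v^p.$$
Then $\mathbb E\operatorname{pk}(\pi_p;d)^p\le Ne^{-p}(17pv)^p$.

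*Proof.* If $p|r|\le m$, then for every $h$,
$$\psi(r+h,m)\le\psi(r,m)+\langle\nabla_r\psi(r,m),h\rangle+\tfrac92pm^{p-2}|h|^2+\frac{(4p|h|)^p}{p}. \tag{8}$$
For $p|h|\le0.4m$ this follows from Lemma A.2. Otherwise $m<2.5p|h|$ and $|r|<2.5|h|$, so
$$p\,\psi(r+h,m)\le(3.1p|h|)^p,\qquad p\,|\langle\nabla_r\psi(r,m),h\rangle|\le(2.5p|h|)^p.$$
Since $3.1^p+2.5^p\le4^p$ for $p\ge4$, inequality (8) holds in this case too.

The point $(y_t^\circ,\ r^t+y_t^\circ,\ m^t)$ is feasible in (3). Apply (8) to it, take expectations and sum over $t$. All expectations are finite, by induction on $t$. The linear terms vanish, because $X^t$ is independent of $y_t^\circ$ and $\eta^0=0$. Using independence again and $m_j^t\le M_j$, we get
$$\sum_j\mathbb EM_j^p\le\tfrac92p^2v^2\sum_j\mathbb EM_j^{p-2}+N(4pv)^p.$$

Put $\mu^p=N^{-1}\sum_j\mathbb EM_j^p$. By Jensen's inequality, $\mu^p\le\frac92p^2v^2\mu^{p-2}+(4pv)^p$, which forces $\mu\le5pv$. Lemma A.1(iv) and $6.25e<17$ finish the proof. ∎

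*Part (b).* Let $Y$ be the output of $\pi$, and assume that its $p$-th moment is finite. Set
$$y_0^\circ=\mathbb EY,\qquad y_t^\circ=\mathbb E[Y\mid d_t]-\mathbb EY\quad(t\ge1).$$
By (2), modulo $L_t$ the vector $Y$ equals $\sum_{s\ge t}a_s$ plus a function of $d_0,\dots,d_{t-1}$. Independence and zero means give $y_t^\circ\in a_t+L_t$.

The linear map $Y_j\mapsto(y^\circ_{t,j})_t$ has norm at most $1$ from $L^2$ to $\ell_2(L^2)$, by orthogonality. It has norm at most $2$ from $L^\infty$ to $\ell_\infty(L^\infty)$. By Riesz–Thorin interpolation, its norm from $L^p$ to $\ell_p(L^p)$ is at most $2$. Lemma A.4 applies with $v=2(\mathbb E\operatorname{pk}(\pi;d)^p)^{1/p}$, and $Ne^{-p}\le1$.

*Part (a).* We take $\theta=1$; all the bounds below scale with $\theta$. Represent the innovations as $\varepsilon_t\bar d_t$ for $t\ge1$, with random signs $\varepsilon_t$ independent of $\bar d$. Let $\alpha=\Pr(\operatorname{pk}(\pi;d)>1)$. By Markov's inequality, outside a set of $\bar d$ of probability at most $10\alpha$, the conditional failure probability of $\pi$ is at most $1/10$.

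Fix such a $\bar d$, with zero-input responses $\bar a_t$. Let $Q$ be the uniform law on the sign sequences for which $\pi$ succeeds, and put
$$\mu_t=\mathbb E_Q[\varepsilon_t\mid\varepsilon_1,\dots,\varepsilon_{t-1}],\qquad e_t=\varepsilon_t-\mu_t.$$
The $e_t$ are orthogonal in $L^2(Q)$ and have norm at most $1$. The chain rule for relative entropy and Pinsker's inequality give
$$\sum_t\mathbb E_Q\mu_t^2\le2\ln(10/9)<0.211.$$

The matrix $G_{ts}=\mathbb E_Q[\varepsilon_te_s]$ is lower triangular, with diagonal entries $1-\mathbb E_Q\mu_t^2$. Below the diagonal, $G_{ts}=\mathbb E_Q[\mu_te_s]$. By Bessel's inequality, that part has squared Frobenius norm at most $0.211$. Therefore
$$\|G-I\|\le0.211+\sqrt{0.211},\qquad\|G^{-1}\|\le3.1.$$

Let $Y$ be the output of $\pi$ and $g_s=\mathbb E_Q[Ye_s]$. Bessel's inequality gives $\sum_s|g_{s,j}|^2\le1$. By (2), $g_s\in\sum_{t\ge s}G_{ts}\bar a_t+L_s$. Since $G^{-1}$ is lower triangular and the subspaces decrease,
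$$\bar y_s:=\sum_{t\ge s}(G^{-1})_{ts}\,g_t\in\bar a_s+L_s,\qquad\sum_s|\bar y_{s,j}|^2\le3.1^2.$$

Set $y_t^\circ=\varepsilon_t\bar y_t$ for $t\ge1$, and
$$y_0^\circ=\mathbb E_QY-\sum_{t\ge1}(\mathbb E_Q\mu_t)\,\bar y_t\in a_0+L_0.$$
Then $|y^\circ_{0,j}|\le1+3.1\sqrt{0.211}<2.5$. Under the original uniform law of the signs, Lemma A.4 applies with $v=4$. Markov's inequality gives $\Pr(\operatorname{pk}(\pi_p;d)>68p\mid\bar d)\le Ne^{-p}$. Averaging over $\bar d$ completes the proof. ∎

## Appendix B: Proofs of Lemma 1.2 and Section 4

### B.1 Proof of Lemma 1.2

Let $\Omega$ be the set of polynomials of degree at most three over the field $\mathbb F_\tau$. For $l\in\mathbb F_\tau$, put $\chi_l(\omega)=(-1)^{\operatorname{Tr}\omega(l)}$. These signs are four-wise independent.

Thus $g=\sum_lb_l\chi_l$ satisfies $\mathbb Eg^2=|b|^2$ and $\mathbb Eg^4\le3|b|^4$. Hölder's inequality gives $\mathbb E|g|\ge|b|/\sqrt3$. The functional $g\mapsto\langle b,c\rangle$ therefore has norm at most $\sqrt3|c|$ on a subspace of $L^1(\Omega)$. A Hahn–Banach extension is represented by the required $f$. ∎

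### B.2 From games to time-invariant systems

Both examples are games with $R$ rounds. In round $t$, the controller sees a vector $d_t$ and then chooses $v_t$ in a prescribed subspace $U_t$. The peak is a polyhedral norm of $\sum_t(d_t+v_t)$.

Such a game is realized by a time-invariant system with registers $x^1,\dots,x^{R+1}$, initially zero, and inputs $v^t\in U_t$:
$$(x^1)^+=w^1,\qquad(x^{t+1})^+=x^t+v^t+w^{t+1},\qquad w^{R+1}=0.$$
Only $x^{R+1}$ is constrained, and $T=R+2$.

Each diagonal, along which time minus register index is constant, is a separate copy of the game. An informed controller plays its strategy on every diagonal. The strategies below make no move while all innovations are zero, so they also handle the diagonals that begin before time one. For the lower bounds, disturbances are applied only on the diagonal that occupies register $t$ at time $t$.

For $b\in\{0,1\}^k$, let $J_i(b)$ be the set of binary words of length $k$ whose first $i$ bits agree with $b$.

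### B.3 Proof of Theorem 4.1(a)

*An auxiliary norm.* Let $\nu_0$ be the absolute value on $\mathbb R$, and define recursively
$$\nu_{h+1}(x_1,x_1',\dots,x_8,x_8')=\max_{c\le8}\big(\nu_h(x_c)+\nu_h(x_c')\big).$$
Let $\nu=\nu_h$ with $2^h=k$. Label its coordinates by $(i,c)$, where $i\le k$ records the choices between primed and unprimed arguments, and $c\le k^3$ records the choices among eight. The norm has three properties.

1. It is a maximum of at most $16^k$ linear forms. Indeed, their number satisfies $f_0=2$ and $f_{h+1}=8f_h^2$.
2. If $x$ is supported on one value of $i$, then $\nu(x)=\max_c|x_{i,c}|$.
3. If $\xi$ has i.i.d. entries with unit second moment, the dual norm satisfies $\mathbb E\nu^*(\xi)\le3k^3$.

To prove the third property, let $Z_h=8^{-h}\nu_h^*(\xi)$. Then $Z_{h+1}$ is the average of eight independent copies of $\max(Z_h,Z_h')$, where $Z_h'$ is an independent copy of $Z_h$. This maximum has variance at most $2\operatorname{Var}Z_h$ and mean at most $\mathbb EZ_h+(\operatorname{Var}Z_h/2)^{1/2}$. By induction, $\operatorname{Var}Z_h\le4^{-h}$ and $\mathbb EZ_h\le1+\sqrt2$.

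*The game.* A vector $x$ consists of functions $x_{j,i,c}:\Omega\to\mathbb R$, where $j\in\{0,1\}^k$. Their coefficients $\hat x_{j,i,c,l}$ are defined as in Lemma 1.2. The peak is
$$\max_{j,\omega}\ \nu\big((x_{j,i,c}(\omega))_{i,c}\big),$$
which requires at most $32^k\tau^4$ linear forms.

The rounds are the pairs $(i,t)$ with $i\le k$ and $t\le\tau$, in lexicographic order. The subspace $U_{i,t}$ consists of the vectors supported on index $i$ such that
$$\sum_{j\in J_{i-1}(b')}\hat x_{j,i,c,l}=0\qquad\text{for all }b',\ c\text{ and }l<t.$$

A disturbance model is specified by a word $b$ and signs $\sigma_{i,c,l}$. Define two vectors supported on index $i$:
$$(\bar d_{i,t})_{j,i,c}=\frac{\mathbf 1_{J_{i-1}(b)}(j)}{2\sqrt\tau}\sum_{l<t}\frac{\sigma_{i,c,l}\,\chi_l}{t-l},\qquad(\bar y_{i,t})_{j,i,c}=\frac{\mathbf 1_{J_{i-1}(b)\setminus J_i(b)}(j)}{\sqrt\tau}\sum_{l\ne t}\frac{\sigma_{i,c,l}\,\chi_l}{t-l}.$$
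Their difference lies in $U_{i,t}$, because $J_i(b)$ is half of $J_{i-1}(b)$. The innovation in round $(i,t)$ is $\theta_{i,t}\bar d_{i,t}$ with $|\theta_{i,t}|\le1$. In the system of B.2, the disturbance set is the product of these segments.

*The informed controller.* It turns each innovation into $\theta_{i,t}\bar y_{i,t}$, taking $\theta_{i,t}=0$ when $\bar d_{i,t}=0$. By Lemma 1.1, after the rounds with index $i$, each $x_{j,i,c}$ has a coefficient vector of norm at most $3.15$.

In the last of these rounds, the controller also replaces each $x_{j,i,c}$ by its representative from Lemma 1.2. This move is allowed because it changes no coefficient. Each word $j$ is loaded for at most one $i$. By the second property of $\nu$, the peak is at most $3.15\sqrt3<6$.

*An arbitrary controller.* Draw $b$ and $\sigma$ uniformly, and take all $\theta_{i,t}=1$. Put $\xi_{i,c}=\tau^{-1/2}\sum_l\sigma_{i,c,l}\chi_l$ and
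$$\varphi(x)=\frac1{k^3}\sum_{i,c}\mathbb E_\omega[x_{b,i,c}\,\xi_{i,c}]=\frac1{k^3\sqrt\tau}\sum_{i,c,l}\sigma_{i,c,l}\,\hat x_{b,i,c,l}.$$
Suppose that the controller's peak is at most $\bar\gamma$ for all $(b,\sigma)$. For each $\omega$, the variables $\xi_{i,c}(\omega)$ are i.i.d. with unit second moment. By the third property of $\nu$, the final vector satisfies $\mathbb E\varphi(x)\le3\bar\gamma$.

The move $v_{i,t}$ depends only on the first $i-1$ bits of $b$, on signs with first index below $i$, and on the signs $\sigma_{i,c,l}$ with $l<t$. In $\mathbb E\varphi(v_{i,t})$, the terms with $l\ge t$ therefore vanish. The terms with $l<t$ vanish on averaging over the remaining bits of $b$, by the definition of $U_{i,t}$. Hence
$$3\bar\gamma\ge\sum_{i,t}\mathbb E\varphi(\bar d_{i,t})=\frac k{2\tau}\sum_{l<t\le\tau}\frac1{t-l}=\frac k2\sum_{s=2}^\tau\frac1s\ge\frac k4\log_2\tau.$$
Dividing the disturbance sets by six proves part (a). ∎

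### B.4 Proof of Theorem 4.1(b)

This is a signed and replicated form of the tree example in [15]. The vector has scalar entries $x_{g,j}$, with $g\le3\cdot4^k$ and $j\in\{0,1\}^k$. The peak is $\max|x_{g,j}|$, and there are $k$ rounds. The subspace $U_i$ consists of the vectors whose entries sum to zero over every set $J_{i-1}(b')$, within each copy $g$.

A model assigns a word $b_g$ to each copy. In round $i$, copy $g$ receives $\varepsilon_{g,i}/2$ on every entry of $J_{i-1}(b_g)$, where the $\varepsilon_{g,i}$ are random signs. For fixed words, the innovations are independent and symmetric. The informed controller moves this load to $J_{i-1}(b_g)\setminus J_i(b_g)$. These sets are disjoint, so its peak is $1$.

Now fix any controller and draw the words uniformly. In round $i$, the average of copy $g$ over $J_{i-1}(b_g)$ changes by $\varepsilon_{g,i}/2$, whatever the controller does. After its move, mark the half of this set with the larger average, breaking ties by a fixed rule.

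Call the round successful for $g$ if $\varepsilon_{g,i}=1$ and $J_i(b_g)$ is the marked half. The $i$-th bits of the words are independent of everything observed so far. The success events are therefore independent over $(g,i)$, each with probability $1/4$.

A copy with $k$ successes ends with $x_{g,b_g}\ge k/2$. The probability that there is no such copy is
$$(1-4^{-k})^{3\cdot4^k}\le e^{-3}<0.05.$$
Some fixed choice of the words does at least as well as this average, which proves part (b). ∎
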